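# Deterministic Event-Triggered Distance-Based Formation Control from Every Safe Initial Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how single-integrator robots can attain prescribed inter-agent distances while changing their inputs only at isolated events. Existing event-triggered guarantees are local and assume rigidity. We give a deterministic distributed controller that converges from every safe initial configuration, on any connected graph, for any distances that have a safe realization. It respects a safety distance, a speed limit, and a prescribed minimum inter-event time. If neighbors must also stay within a finite range, then for a small enough design margin it succeeds whenever any continuous motion could. The error decays at least polynomially, and exponentially for generic targets and margins, rigid or not. The agents exchange no messages and share no reference frame. They need exact relative positions, distinct labels, the team size, and clocks of equal rate. The controller alternates event-triggered gradient descent with a lattice search. The search moves the agents only finitely often, but its schedule is exponentially long in the number of agents.

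## I. Introduction

Robot teams are often required to arrange themselves using onboard sensing alone. Distance-based formation control suits this task because it needs no common orientation [1]. Its standard gradient law is locally stable at infinitesimally rigid formations [2].

Limited onboard resources make it desirable to hold each input for as long as it remains useful. Event-triggered control does so by tying updates to the state [3]. The idea was carried over to networks in [4], and triggers that are checked periodically were studied in [5].

For distance-based formations, Sun et al. [6] designed centralized and distributed triggers, proved local exponential convergence under infinitesimal rigidity, and addressed Zeno behavior. Our starting point is the work of Psomiadis and Tsiotras [7]. Their Theorem 1 gives local asymptotic convergence on rigid graphs, with neighbors signaling their triggering times. They add a safety filter, under which the error is nonincreasing provided the filter's correction is small. They leave Zeno exclusion open.

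Global guarantees are difficult even with continuous updates. There are topological obstructions [8], and the usual potential can have spurious local minima on a complete graph [9]. Almost global convergence is known for triangulated graphs [10] and, with auxiliary variables, for complete graphs [11]. In [12], it was obtained on any connected graph in the plane by prescribing angles and exchanging scalars. A perturbed gradient law was proposed as a global solution in [13], but that claim was refuted in [14]. In [15], random perturbations give collision-free shape formation with high probability, using absolute positions and the team's total potential. Deterministic pattern formation is studied in [16] for robots that see the whole team and know the whole pattern.

This paper removes both locality and rigidity from the conclusions of [6], [7]. There is no exceptional set of initial conditions and no randomness. Convergence, safety, and a minimum inter-event time hold for the same closed loop. We are not aware of an earlier controller with these guarantees when each agent knows only its own desired distances. We keep the gradient direction of [7] near the target, but we change the trigger and add a search. Labels, the team size, and equal clock rates are assumptions that [7] does not make.

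Several ingredients come from elsewhere. The search uses universal traversal sequences [17] and signaling through motion [18], in the spirit of dense search in adaptive control [19]. The barrier is that of [20]. The descent trigger is a sampled variant of the one in [6], analyzed along the lines of asynchronous gradient methods [21]. Gradient inequalities at both low and high energy were combined for stochastic optimization in [22].

## II. Notation and Preliminaries

Let $G$ be a connected undirected graph on $\{1,\dots,N\}$, $N\ge2$, with edge set $E$. A configuration $\mathbf x\in\mathbb R^n$, $n=\mathcal DN$, stacks the positions $\mathbf x_i\in\mathbb R^{\mathcal D}$, where $\mathcal D\ge2$. Write $\delta_{ij}=\|\mathbf x_i-\mathbf x_j\|$. Given desired distances $\tilde\delta_{ij}$, the vector $\mathbf D$ collects the errors $D_{ij}=\delta_{ij}^2-\tilde\delta_{ij}^2$, $ij\in E$. The rigidity matrix $\mathbf R$ is half the Jacobian of $\mathbf D$. At an infinitesimally rigid configuration its rank is maximal, hence locally constant [23].

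We use three standard facts.

- **(F1)** If $f$ is $C^1$ and semialgebraic and $f(\mathbf x^*)=0$, then $\|\nabla f\|\ge c|f|^\theta$ near $\mathbf x^*$ for some $c>0$ and $\theta\in[\frac12,1)$ [24].
- **(F2)** A semialgebraic set has finitely many connected components. Two points of one component are joined in it by a continuous path that is $C^1$ outside a finite set. Every point of the closure is the endpoint of a $C^1$ arc that otherwise lies in the set [25, Chs. 2, 8].
- **(F3)** A smooth map sends the set where its rank is less than $r$ to a set of zero $r$-dimensional Hausdorff measure [26, 3.4.3].

Call the $2n$ signed unit vectors of $\mathbb Z^n$ *letters*. Given $A\subset\mathbb Z^n$, a letter $\mathbf a$ takes $\mathbf p\in A$ to $\mathbf p+\mathbf a$ if that point is in $A$, and leaves $\mathbf p$ in place otherwise. The following lemma is the argument of [17].

**Lemma 1.** *For every finite $B\subset\mathbb Z^n$ there is a word of $12n|B|^3$ letters that, for all $A\subseteq B$ and all starting points $\mathbf p\in A$, visits the whole lattice component of $\mathbf p$ in $A$.*

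*Proof.* Independent uniform letters define a symmetric Markov chain on each component, so mean return times are at most $|B|$. The mean time to hit a given adjacent point is therefore at most $2n|B|$. The mean time to hit any given point $\mathbf q$ of the component is then at most $2n|B|^2$. By Markov's inequality, $4n|B|^2$ letters miss $\mathbf q$ with probability at most $1/2$, from any start. The whole word misses $\mathbf q$ with probability at most $8^{-|B|}$. There are at most $2^{|B|}|B|^2<8^{|B|}$ triples $(A,\mathbf p,\mathbf q)$, so some word works for all of them. ∎

## III. Problem Formulation

The agents obey $\dot{\mathbf x}_i=\mathbf u_i$ with $\|\mathbf u_i\|\le u_{\max}$. The formation is $X=\{\mathbf x:\mathbf D(\mathbf x)=0\}$.

Collisions must be prevented on a set of *protected pairs* $P\supseteq E$. One may take $P=E$, as in [7], or protect all pairs. For $0<\delta_{\min}<\delta_{\max}\le\infty$, the safe set is

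$$\Omega=\{\mathbf x:\ \delta_{ij}>\delta_{\min}\ \ \forall ij\in P,\quad \delta_{ij}<\delta_{\max}\ \ \forall ij\in E\}.$$

The setting of [7] has no range limit, that is, $\delta_{\max}=\infty$.

We assume that $X\cap\Omega\neq\emptyset$. Fix a margin $\mu>0$ small enough that $\delta_{\min}+\mu<\tilde\delta_{ij}<\delta_{\max}-\mu$ on $E$ and

$$X_\mu=\{\mathbf x\in X:\ \delta_{ij}\ge\delta_{\min}+\mu\ \ \forall ij\in P\}\neq\emptyset.$$

If $P=E$, then $X_\mu=X$. Let $\Omega^*$ be the union of the components of $\Omega$ that meet $X_\mu$.

Agent $i$ is switched on at a time $o_i\in[0,\bar o]$ and is at rest before then. The agents know neither these offsets nor $\bar o$. Agent $i$ senses, and may change its input, only at its *ticks* $o_i+kT$, $k\ge0$, where $T>0$ is prescribed. It measures the relative positions of its neighbors and of its protected partners within distance $\delta_{\min}+2\mu$. It works in a private frame, given by a fixed unknown orthogonal matrix $\mathbf O_i$.

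Each agent knows its label, $N$, its own desired distances, and the design constants. These include a bound $d\ge\max_E\tilde\delta_{ij}$ and a bound $\Delta$ on the number of protected partners of any agent. The objective is to drive $\mathbf x$ to a point of $X$ without leaving $\Omega$.

## IV. Distributed Event-Triggered Formation Control

We first define the potential. For $ij\in P\setminus E$, let $h_{ij}=(\delta_{ij}-\delta_{\min})/\mu$ and $g_{ij}=\min\{1,h_{ij}\}$. For $ij\in E$, let

$$h_{ij}=\frac{\min\{\delta_{ij}-\delta_{\min},\ \delta_{\max}-\delta_{ij}\}}{\mu},\qquad g_{ij}=\min\{1,\ h_{ij},\ d/\delta_{ij}\}.$$

Put $g_i=\min_jg_{ij}$ and $g=\min_ig_i$. Here and below, $j$ ranges over the protected partners of $i$. Each $g_{ij}$ is $1/\mu$-Lipschitz in $\delta_{ij}$, and $\Omega=\{g>0\}$.

With $\psi(h)=\frac12\max\{1/h-1,0\}^2$, define on $\Omega$

$$\phi_{ij}=\tfrac14D_{ij}^2\,\mathbf 1_{ij\in E}+\psi(h_{ij}),\qquad V=\sum_{ij\in P}\phi_{ij},\qquad V_i=\sum_j\phi_{ij},\qquad \mathbf z_i=\nabla_{\mathbf x_i}V.$$

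Agent $i$ can compute $g_i$, $V_i$, and $\mathbf z_i$ in its own frame. The function $V$ is semialgebraic, has a locally Lipschitz gradient, and vanishes exactly on $X_\mu$. Since $G$ is connected, the sublevel sets of $V$ are compact modulo translations.

The Hessian of a radial function $F(\delta)$ has eigenvalues $F''$ and $F'/\delta$. Also $|\psi'|\le h^{-3}$, $|\psi''|\le3h^{-4}$, and $\delta_{ij}\ge\mu h_{ij}$. Hence, as a function of $\mathbf x_i-\mathbf x_j$,

$$\|\nabla\phi_{ij}\|\le K_1g_{ij}^{-3},\qquad\|\nabla^2\phi_{ij}\|\le K_2g_{ij}^{-4}\quad\text{a.e.},\tag{1}$$

where $K_1=d^3+\mu^{-1}$ and $K_2=3(d^2+\mu^{-2})$. Choose $\sigma_i\in(0,1)$ and

$$0<v\le\min\Big\{u_{\max},\frac{\mu}{8T}\Big\},\qquad0<\alpha\le\min\Big\{\frac{v}{2\Delta K_1},\frac1{64\Delta K_2T}\Big\}.\tag{2}$$

Each agent divides its ticks into epochs $m=1,2,\dots$. Set

$$\rho_m=2^{-m},\qquad\eta_m=\rho_m^4/32,\qquad B_m=\{-16^m,\dots,16^m\}^n.$$

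Let $\omega_m$ be the lexicographically first word given by Lemma 1 for $B_m$. Epoch $m$ consists of a *descent window* followed by a *search window*. Each lasts

$$L_m=2^m(6N^2+3)\cdot12n|B_m|^3$$

ticks. The schedule depends only on $N$ and $\mathcal D$.

**Descent window.** At each tick, agent $i$ computes $\bar{\mathbf u}_i=-\alpha g_i^4\mathbf z_i$. It replaces its held input by $\bar{\mathbf u}_i$ exactly when

$$\|\mathbf u_i-\bar{\mathbf u}_i\|>\sigma_i\|\bar{\mathbf u}_i\|.\tag{3}$$

**Search window.** The input is zero except during moves. To *move by $\mathbf y$* is to apply $\mathbf y/T$ for one tick. A move is cancelled unless

$$\|\mathbf y\|\le vTg_i^3.\tag{4}$$

Each agent keeps a one-bit flag and a step counter in $\mathbb Z^{\mathcal D}$, which is zero when the window opens. It reads one instruction every $2^m$ ticks, starting at the first tick of the window. Each letter of $\omega_m$ names an agent, an axis of that agent's frame, and a sign. The letter generates a *block* of $6N^2+3$ instructions:

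1. *Clear.* Every agent lowers its flag.
2. *Test.* Every agent $i$ raises its flag if
$$V_i>\eta_m.\tag{5}$$
3. *Probe.* The following round is repeated $N$ times. For $i=1,\dots,N$ in turn, three instructions tell agent $i$, if flagged, to move along its first axis by $\rho_m$, $-2\rho_m$, and $\rho_m$. Each of these instructions is followed by a Test.
4. *Step.* The named agent, if flagged, moves by $\rho_m^3$ in the named direction and adds the corresponding unit vector to its counter. It declines if the counter would leave $\{-16^m,\dots,16^m\}^{\mathcal D}$, or if its value of $g_i$ at the destination would be below $1/m$.

The probes make the neighbors of an unsatisfied agent unsatisfied too. For large $m$, the team thus keeps following the word until every local error is small.

### A. Stability

Call $\mathbf x^*\in X_\mu$ *regular* if $\|\nabla V\|^2\ge cV$ near $\mathbf x^*$ for some $c>0$. Section IV-C shows that this is the generic case on every graph.

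**Theorem 1.** *Consider the setting of Section III under the controller (2)–(5). For every $\mathbf x(0)\in\Omega$, the trajectory stays in $\Omega$. Moreover, there are constants $C,\lambda,\varepsilon>0$ and $p>1$, independent of $\mathbf x(0)$, the frames, and the offsets in $[0,\bar o]$, such that the following hold with $V_0=V(\mathbf x(0))$ and $t_*=C(1+V_0)$.*

*(i) The state converges to a point of $X_\mu$ if and only if $\mathbf x(0)\in\Omega^*$. If $\delta_{\max}=\infty$, then $\Omega^*=\Omega$, and so*

$$\lim_{t\to\infty}D_{ij}=0\qquad\forall ij\in E,\quad\forall\,\mathbf x(0)\in\Omega.$$

*(ii) If $V_0\le\varepsilon$, no search move ever occurs and $V(\mathbf x(t))\le V_0$ for all $t$.*

*(iii) If $\mathbf x(0)\in\Omega^*$, no search move occurs after $t_*$, and $V(\mathbf x(t))\le C(1+t-t_*)^{-p}$ for $t\ge t_*$.*

*(iv) If the state converges to a regular point, $V$ decays exponentially. If all points of $X_\mu$ are regular, then*

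$$V(\mathbf x(t))\le CV_0\,e^{CV_0-\lambda t}\qquad\forall t\ge0,\quad\forall\,\mathbf x(0)\in\Omega^*.\tag{6}$$

*Proof.* Proposition 1, proved independently in Section IV-B, shows that $\mathbf x(t)\in\Omega$ and

$$g_{ij}(s)\le\sqrt e\,g_{ij}(t)\qquad\text{whenever }|s-t|\le T.\tag{7}$$

Below, $c$ and $C$ are positive constants that depend only on the problem data, the design constants, and $\bar o$.

**Step 1: The gradient at low and high energy.** Let $\Phi=g^4\|\nabla V\|^2$. By (F1) and compactness of the sublevel sets, there are $\theta\in[\frac12,1)$ and $\varepsilon_0\in(0,1]$ with

$$\Phi\ge cV^{2\theta}\quad\text{on }\{V\le\varepsilon_0\}.\tag{8}$$

If all points of $X_\mu$ are regular, we take $\theta=\frac12$. We claim that also

$$\Phi\to\infty\quad\text{as }V\to\infty.\tag{9}$$

To prove this, translate so that $\mathbf x_1=0$.

Suppose first that $\delta_{\max}<\infty$. Since $1/h_{ij}\le1+\sqrt{2V}$, we have $g^4\ge c(1+V)^{-2}$. It is enough to show that $\|\nabla V\|/V\to\infty$. Otherwise, for some $K$, the bounded semialgebraic set

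$$\{(\mathbf x,1/V(\mathbf x)):\ \mathbf x_1=0,\ V\ge1,\ \|\nabla V\|\le KV\}$$

has a closure point whose last coordinate is zero. By (F2), there is an arc of finite length along which $\log V\to\infty$ while $\|\nabla\log V\|\le K$. This is impossible.

Now let $\delta_{\max}=\infty$, and let $\bar\delta$ be the length of the longest edge. Group the agents into the components of the graph of pairs with $h_{ij}<1$. Pick one representative per group, and let $\mathbf y_i$ be the position of the representative of $i$. Then $\|\mathbf x-\mathbf y\|\le C$ and $\|\mathbf y\|\le C\bar\delta$. The barrier terms have zero derivative in the direction $\mathbf y$, so

$$\mathbf y^\top\nabla V=\sum_{ij\in E}D_{ij}(\mathbf x_i-\mathbf x_j)^\top(\mathbf y_i-\mathbf y_j)\ge\bar\delta^4-C(1+\bar\delta^3).$$

Hence $\bar\delta^3\le C(1+\|\nabla V\|)$. The direction $\mathbf x-\mathbf y$ dilates each group, so

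$$(\mathbf x-\mathbf y)^\top\nabla V\le C(1+\bar\delta^3)-\frac{\delta_{\min}}\mu\sum_{ij\in P}|\psi'(h_{ij})|.$$

Since $|\psi'(h)|\ge h^{-3}/2$ for $h\le\frac12$, the two estimates give $g^{-3}\le C(1+\|\nabla V\|)$. Thus $\Phi\ge cg^{-2}$ for small $g$. As $V\le Cg^{-4}$, claim (9) follows.

**Step 2: A Lyapunov functional.** Extend the trajectory as a constant to $t<0$, and extend each clock backward by idle ticks. A hat denotes a value at the agent's latest tick. Put

$$a_i=\alpha\hat g_i^4,\qquad w_i=\frac{\|\mathbf u_i\|}{\sqrt{a_i}},\qquad Q=\sum_iw_i^2,\qquad\bar Q(t)=\frac1T\int_{t-T}^tQ(r)\,dr,$$

and define

$$W(t)=V(\mathbf x(t))+\frac1{4T}\int_{t-T}^t(r-t+T)\,Q(r)\,dr.$$

Then $W(0)=V_0$ and $0\le W-V\le T\bar Q/4$.

Let $b_i=\sqrt{a_i}\,\|\mathbf z_i-\hat{\mathbf z}_i\|$. By (7), both $\sqrt{a_i}$ and $\sqrt{a_j}$ are at most $e\sqrt\alpha\,g_{ij}^2$ at all times. Since $a_i$ is constant between the ticks of agent $i$, (1) gives

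$$b_i(t)\le e^2\alpha K_2\sum_j\int_{t-T}^t(w_i+w_j)\,dr.$$

The linear map $(w_i)\mapsto\big(\sum_j(w_i+w_j)\big)$ has norm at most $2\Delta$. Using $e^2<8$ and (2),

$$\|\mathbf b\|\le16\alpha K_2\Delta T\sqrt{\bar Q}\le\tfrac14\sqrt{\bar Q}.\tag{10}$$

Therefore $\sum_i(\mathbf z_i-\hat{\mathbf z}_i)^\top\mathbf u_i\le\|\mathbf b\|\sqrt Q\le(Q+\bar Q)/8$. The integral term of $W$ has derivative $(Q-\bar Q)/4$. So, almost everywhere,

$$\dot W\le\sum_i\Big(\hat{\mathbf z}_i^\top\mathbf u_i+\tfrac12w_i^2\Big)-\tfrac18(Q+\bar Q).$$

The $i$-th summand is zero for an agent at rest. For a descending agent it equals $(\|\mathbf u_i-\bar{\mathbf u}_i\|^2-\|\bar{\mathbf u}_i\|^2)/(2a_i)$, which is nonpositive by (3). During a search move it is at most $\Delta K_1v+v^2/(2\alpha)$, by (1) and (4). Hence, for a constant $C_0$,

$$\dot W\le C_0\ \text{ always},\qquad\dot W\le-\tfrac18(Q+\bar Q)\ \text{ when no search move is in progress}.\tag{11}$$

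Suppose all agents are descending. Then (3) gives $\sqrt{a_i}\,\|\hat{\mathbf z}_i\|\le w_i/(1-\sigma_i)$. Together with (7) and (10), this yields $\Phi\le C\sum_ia_i\|\mathbf z_i\|^2\le C(Q+\bar Q)$. Consequently

$$\dot W\le-c\,(Q+\Phi+W-V).\tag{12}$$

At least one of $V$ and $W-V$ is at least $W/2$. By (8) and (9), there is thus a level $H>0$ such that, while all agents are descending,

$$\dot W\le-c\,(Q+W^{2\theta})\quad\text{if }W\le\varepsilon_0,\tag{13}$$

$$\dot W\le-(6C_0+2)\quad\text{if }W\ge H.\tag{14}$$

**Step 3: Descent reaches the level $H$.** Let $t_m=2T\sum_{l<m}L_l$ and $r_m=t_m+TL_m$. Agent $i$ opens the two windows of epoch $m$ at $t_m+o_i$ and $r_m+o_i$. All agents descend on $I_m=[t_m+\bar o,r_m)$. Note that $2L_m\le L_{m+1}\le CL_m$.

We choose an index $m_0$, independent of the initial state, and enlarge it finitely many times below. First require $2^{m_0}T\ge\bar o+2T$. For $m\ge m_0$, every agent then completes each search instruction before any agent reads the next. All agents are at rest on $[t_{m+1}-T,t_{m+1})$, so $W=V$ at $t_{m+1}$.

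For such $m$ we also have $|I_m|\ge TL_m/2$ and $t_m+\bar o\le3TL_m$. By (11), $W\le V_0+3C_0TL_m$ at the start of $I_m$. By (14), $W(r_m)\le\max\{H,V_0-TL_m\}$. Hence

$$W(r_m)\le H\qquad\text{if }m\ge m_0\text{ and }TL_m\ge V_0.\tag{15}$$

This holds regardless of what the earlier searches did.

**Step 4: The search reaches low energy.** We claim that, for $m_0$ large enough,

$$m\ge m_0,\quad\mathbf x(0)\in\Omega^*,\quad W(r_m)\le H\quad\Longrightarrow\quad W(t_{m+1})\le N\eta_m.\tag{16}$$

The agents come to rest at $\mathbf x^0=\mathbf x(r_m+\bar o)$, and $V(\mathbf x^0)\le H$ by (11).

The set $\Omega^*\cap\{V\le H\}$ is compact modulo translations. Cover it, modulo translations, by finitely many closed balls in $\Omega^*$, and join each center to $X_\mu$ by a path in $\Omega$. This gives constants $R_0,g_0>0$ such that $\mathbf x^0$ is joined to $X_\mu$ by a path $\gamma$ on which $g\ge g_0$ and $\|\mathbf x-\mathbf x^0\|\le R_0$.

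Let $\mathbf O=\operatorname{diag}(\mathbf O_1,\dots,\mathbf O_N)$, and define

$$\mathbf x[\mathbf p]=\mathbf x^0+\rho_m^3\mathbf O\mathbf p,\qquad A=\{\mathbf p\in B_m:\ g(\mathbf x[\mathbf p])\ge1/m\}.$$

Take points along $\gamma$ at spacing at most $\rho_m^3$, round them to this lattice, and join consecutive rounded points by shortest lattice paths. The resulting path starts at $\mathbf p=0$ and stays within $3\sqrt n\,\rho_m^3$ of $\gamma$. For large $m$ it lies in $A$, because $g$ is Lipschitz and the box has physical half-width $2^m$.

Both $V$ and $\nabla V$ vanish on $X_\mu$, and $\nabla V$ is locally Lipschitz. So $V\le C\rho_m^6\le\eta_m$ at the end of this path, for large $m$. Call a configuration *quiet* if $\max_iV_i\le\eta_m$. We have shown that the component of $0$ in $A$ contains a quiet configuration.

Now consider a block that begins at $\mathbf x[\mathbf p]$ with $\mathbf p\in A$. Take $m_0$ so large that $\rho_m\le\mu/(2m)$ and $2\rho_m\le vT(2m)^{-3}$ for $m\ge m_0$. Displacing one agent by at most $\rho_m$ then leaves $g\ge1/(2m)$, so (4) cancels no move.

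If $\mathbf x[\mathbf p]$ is quiet, no flag is raised and nothing moves. The same is then true of all remaining blocks.

Otherwise, the first Test raises some flag. An agent that is unflagged when its three probe instructions begin stays unflagged during them, since the configuration is the one it has already tested. Each triple of probes is therefore performed completely or not at all, and it restores $\mathbf x[\mathbf p]$.

When a flagged agent $i$ probes, each neighbor $j$ tests three values of $D_{ij}$. Indexed by the displacement of $i$, they satisfy

$$D_{ij}(\rho_m)+D_{ij}(-\rho_m)-2D_{ij}(0)=2\rho_m^2.$$

One of them has magnitude at least $\rho_m^2/2$. At that Test, $V_j\ge\rho_m^4/16>\eta_m$, so $j$ raises its flag. Since $G$ is connected, all agents are flagged after $N$ rounds.

The Step affects only pairs containing the named agent. It is therefore taken exactly when the new lattice point belongs to $A$.

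Thus the team follows the walk of $\omega_m$ in $A$ until it meets a quiet configuration, and then stays there. By Lemma 1, it does meet one. Since $V\le\sum_iV_i$, this proves (16).

**Step 5: The search does not restart.** Enlarge $m_0$ so that $N\eta_{m_0}\le\varepsilon_0$. Suppose that $m>m_0$ and $W(t_m)\le\varepsilon_0$. By (11) and (13), $\dot W\le-cW^2$ on $I_m$, so

$$W(r_m)\le\frac2{cTL_m}\le\eta_m.$$

The last inequality holds after a final enlargement of $m_0$, because $L_m\eta_m\to\infty$.

Until a flag is raised, $W$ cannot increase, and so $V_i\le W\le\eta_m$. Hence no flag is raised in epoch $m$, and $W(t_{m+1})\le\eta_m\le\varepsilon_0$. By induction, no search move occurs after $t_m$.

For (ii), take $\varepsilon=\eta_{m_0}$. If $V_0\le\varepsilon$, the same monotonicity argument excludes flags in epochs $1,\dots,m_0$. The induction then applies from $m_0+1$ onward.

For general $\mathbf x(0)\in\Omega^*$, let $m_1$ be the first $m\ge m_0$ with $TL_m\ge V_0$, and put $t'=t_{m_1+1}$. Then $t'\le4TL_{m_1}\le C(1+V_0)$. By (15) and (16), $W(t')\le\varepsilon_0$. Hence no search move occurs after $t'$.

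**Step 6: Convergence and rates.** After $t'$, the functional $W$ is nonincreasing and satisfies (13) on each $I_m$. These intervals occupy at least $(t-t')/4-\bar o$ of $[t',t]$. Integrating (13) gives

$$W(t)\le\begin{cases}C(1+t-t')^{-1/(2\theta-1)},&\theta>\frac12,\\[2pt] C\,W(t')\,e^{-\lambda(t-t')},&\theta=\frac12.\end{cases}$$

This proves (iii).

On $[0,t']$ we have $W\le CV_0$. This follows from monotonicity if $V_0\le\varepsilon$, and from $W\le V_0+C_0t'$ otherwise. For $\theta=\frac12$ we obtain (6).

Next, $\|\dot{\mathbf x}\|^2\le\alpha Q$. On $I_m$ with $m>m_1$, (13) therefore gives $\|\dot{\mathbf x}\|\le-C\frac{d}{dt}W^{1-\theta}$ while $W>0$. If $W$ reaches zero, motion stops. The total length traveled on these intervals is thus finite.

All other motion after $t'$ occurs on the intervals $[t_m,t_m+\bar o]$ and $[r_m,r_m+\bar o]$. By (11) and the Cauchy–Schwarz inequality, each contributes at most $(8\alpha\bar o\,W(t_m))^{1/2}$. These terms are summable, since $W(t_m)\le N\eta_{m-1}$. Hence $\mathbf x(t)$ converges, and its limit lies in $X_\mu$.

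If the limit is regular, (12) eventually gives (13) with $\theta=\frac12$. This completes (iv).

For the converse in (i), the trajectory stays in one component of $\Omega$, and any limit in $X_\mu$ belongs to that component.

Finally, let $\delta_{\max}=\infty$. The collision subspaces $\{\mathbf x_i=\mathbf x_j\}$, $ij\in P$, have codimension $\mathcal D\ge2$. Any two points of $\Omega$ are therefore joined by a path that avoids them. A large dilation of this path lies in $\Omega$, and dilating its endpoints continuously also stays in $\Omega$. Hence $\Omega$ is connected and $\Omega^*=\Omega$. ∎

**Remark 1.** The region of attraction is the largest possible. By (F2), $\Omega$ has finitely many components. So, for small $\mu$, the set $\Omega^*$ contains every component that meets $X$. From the other components, no continuous motion in $\Omega$ converges to a point of $X\cap\Omega$, even under centralized control.

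**Remark 2.** A deterministic controller needs some means of breaking symmetry, such as labels. Take the complete graph with a planar square target, numbered cyclically. Start with $\mathbf x_2=-\mathbf x_1$, $\mathbf x_4=-\mathbf x_3$, $\mathbf O_2=-\mathbf O_1$, $\mathbf O_4=-\mathbf O_3$, and equal offsets. Identical deterministic programs that ignore labels preserve this symmetry. The segments $12$ and $34$ then always share a midpoint, so the agents never approach the square.

### B. Collision Avoidance

Safety needs no separate filter, because each agent's speed is limited in proportion to its clearance.

**Proposition 1.** *If $\mathbf x(0)\in\Omega$, the trajectory exists for all $t\ge0$, stays in $\Omega$, and satisfies $\|\mathbf u_i\|\le u_{\max}$ and (7).*

*Proof.* After a descent tick, (1)–(3) give

$$\|\mathbf u_i\|\le2\|\bar{\mathbf u}_i\|\le2\alpha\Delta K_1\hat g_i\le v\hat g_i\le u_{\max}.$$

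By (4), the bound $\|\mathbf u_i\|\le v\hat g_i$ also holds in search windows.

Let $[0,\bar t)$ be the largest such interval on which $\mathbf x(t)\in\Omega$ and $g_{ij}(s)\le2g_{ij}(t)$ for all $ij\in P$ and $s\in[t-T,t]$. By continuity, $\bar t>0$. Almost everywhere on this interval,

$$|\dot g_{ij}|\le\frac{\|\mathbf u_i\|+\|\mathbf u_j\|}\mu\le\frac{4v}\mu\,g_{ij}\le\frac{g_{ij}}{2T}.$$

So $\log g_{ij}$ is $1/(2T)$-Lipschitz there. If $\bar t$ were finite, every $g_{ij}(\bar t)$ would be positive and the ratios above would be at most $\sqrt e<2$. The interval could then be extended. Hence $\bar t=\infty$, and (7) follows. ∎

### C. Exponential Convergence

The next result shows that the regularity required for (6) does not depend on rigidity.

**Proposition 2.** *(a) A point $\mathbf x^*\in X_\mu$ is regular if $\mathbf R$ has constant rank near it and no protected pair is at distance exactly $\delta_{\min}+\mu$. The second condition is automatic when $P=E$.*

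*(b) For every connected $G$ and Lebesgue-almost every $\tilde{\mathbf x}\in\Omega$, the choice $\tilde\delta_{ij}=\delta_{ij}(\tilde{\mathbf x})$ makes every point of $X_\mu$ regular, for all but finitely many admissible $\mu$.*

*Proof.* (a) By the constant rank theorem, $\mathbf D$ maps a neighborhood of $\mathbf x^*$ onto a smooth manifold through $0$. Its tangent space at $\mathbf D(\mathbf x)$ is the range of $\mathbf R(\mathbf x)$. So $\mathbf D(\mathbf x)$ is within $O(\|\mathbf D\|^2)$ of that range. The nonzero singular values of $\mathbf R$ are locally bounded below, and therefore

$$\|\mathbf R^\top\mathbf D\|\ge c\|\mathbf D\|\quad\text{near }\mathbf x^*.\tag{17}$$

The barriers vanish near $\mathbf x^*$, so $\nabla V=\mathbf R^\top\mathbf D$ and $V=\|\mathbf D\|^2/4$. This proves (a).

(b) Let $r$ be the maximal rank of $\mathbf R$. The set $S$ where the rank is smaller is a proper algebraic set, hence null. Near each point outside $S$, the squared edge-length map is a submersion onto an $r$-dimensional manifold. By (F3), almost every $\tilde{\mathbf x}$ therefore has edge lengths that no point of $S$ shares. For such a target, (17) holds near every point of $X$.

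For nonempty $J\subseteq P\setminus E$, let $Y_J$ be the set of $\mathbf x\in X$ at which:

- the functions $\delta_{ij}^2$, $ij\in J$, have a common value, and
- some convex combination of their gradients is orthogonal to $\ker\mathbf R(\mathbf x)$.

This set is semialgebraic. Along a $C^1$ path in $Y_J$, the velocity lies in $\ker\mathbf R$. The derivatives of these functions along the path are equal and have a vanishing convex combination, so they vanish. By (F2), only finitely many common values occur. Exclude the finitely many $\mu$ for which $(\delta_{\min}+\mu)^2$ is such a value for some $J$.

Now fix $\mathbf x^*\in X_\mu$, and let $J$ be the set of protected pairs at distance $\delta_{\min}+\mu$. If $J$ is empty, (a) applies. Otherwise, near $\mathbf x^*$,

$$\nabla V=\mathbf R^\top\mathbf D-\sum_{ij\in J}\kappa_{ij}\nabla\delta_{ij}^2,\qquad\kappa_{ij}=\frac{|\psi'(h_{ij})|}{2\mu\delta_{ij}}\ge c\sqrt{\psi(h_{ij})}.$$

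Project this identity onto $\ker\mathbf R(\mathbf x)$. The projector is continuous and $\mathbf x^*\notin Y_J$, so $\sum_J\kappa_{ij}\le C\|\nabla V\|$. It follows that $\|\mathbf R^\top\mathbf D\|\le C\|\nabla V\|$. With (17), we obtain $V\le C\|\nabla V\|^2$. ∎

## V. Examples

The following examples are analytical; no simulations or hardware tests are reported. Throughout, $\mathcal D=2$, $P=E$, $\delta_{\max}=\infty$, and $\delta_{\min}$ and $\mu$ are small.

### A. A Rigid Formation That Traps Descent

Let $G$ be the complete graph on five agents without the edge $45$. For $0<s<1/4$, take the target positions

$$(-1,0),\quad(1,0),\quad(0,s),\quad(0,1),\quad(0,2).$$

Agents 4 and 5 are each joined to three noncollinear agents. So $X$ consists of the congruent copies of the target, and all are infinitesimally rigid. In every copy, agents 4 and 5 lie on the same side of the line through agents 1 and 2.

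Place agent 5 at $(0,-2)$ instead. The only nonzero error is $D_{35}=8s$, so $\|\mathbf D\|=8s$. To approach $X$, one of the triangles $124$ and $125$ must become degenerate. That forces $\|\mathbf D\|\ge c_0$ for some $c_0>0$ independent of $s$.

If $8s<c_0$, every controller that keeps $\|\mathbf D\|$ nonincreasing fails on an open set of initial states. The convergence proofs in [6], [7] rest on this monotonicity. In contrast, Theorem 1 and Proposition 2(a) give (6) on all of $\Omega$.

### B. Cycle Graphs

Convergence on a nonrigid cycle is observed in [7] but is not covered by the theorem there. On a cycle, a linear dependence among the rows of $\mathbf R$ at a point of $X$ forces all edges to be parallel. Suppose that no signed sum $\sum_{ij\in E}\pm\tilde\delta_{ij}$ vanishes. Then $\mathbf R$ has full row rank on $X$, and (6) holds on all of $\Omega$.

If a signed sum does vanish, as for the triangle with sides $1,1,2$, parts (i)–(iii) of Theorem 1 still apply.

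## VI. Discussion on Zeno Behavior

Each agent changes its input only at its own ticks, so its inter-event times are at least $T$. Periodic evaluation of the trigger was suggested as future work in [7]. Theorem 1 shows that, for the trigger (3), it is compatible with safety and global convergence for every $T>0$ and without aligned ticks. By (2), a larger $T$ requires smaller gains. We make no claim about Zeno behavior under the original trigger of [7].

When (6) holds, $V$ falls permanently below a level $\epsilon\in(0,1)$ after $O(1+V_0+\log(1/\epsilon))$ updates per agent. After $t_*$, each search window costs an agent at most two updates, one to stop and one to resume.

## VII. Conclusions

For labeled agents with exact relative measurements and clocks of equal rate, we have shown that every safely realizable formation on a connected graph can be stabilized by a deterministic event-triggered controller. For a small enough margin, its region of attraction is as large as the safety and range constraints permit. Convergence is exponential for generic targets and margins.

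The main limitation is the length of the transient. Epoch $m$ lasts $2^{O(\mathcal DNm)}$ ticks, so the constant $C$ in Theorem 1 is very large, although the rate $\lambda$ comes from the descent law alone. Shorter searches, noisy measurements, and drifting clocks are not treated here.
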